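# Proximal point algorithms with limited memory

Claude

*Autonomous unpublished manuscript*

**Abstract**

Proximal point algorithms of Halpern type converge strongly under every summable sequence of errors, and they keep one vector, the anchor, forever. We determine how much memory is needed to do without it. We consider all deterministic methods that form the next iterate from the last $L_n$ iterates by finitely many affine combinations and resolvent evaluations, with arbitrary adaptive real coefficients. Each iterate is stored with an error $e_n$ and is eventually forgotten. In an infinite dimensional Hilbert space, some such method converges strongly to a zero for every maximal monotone operator that has one, and for all summable errors, if and only if $L_n\to\infty$. With bounded memory, every method already fails for a convex function with Lipschitz gradient, under errors of arbitrarily small sum. More generally, for weights with $\inf w_n>0$, one method can tolerate all errors with $\sum w_n\|e_n\|<\infty$ if and only if the total weight of the iterates in memory tends to infinity.

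**Keywords:** Proximal point algorithm, monotone operator, strong convergence, summable errors, multistep method, limited memory.

**2020 Mathematics Subject Classification:** 47J25, 47H05, 47H09, 90C25.

## 1 Introduction

Throughout, $H$ is a real Hilbert space and $A:D(A)\subset H\to 2^H$ is a maximal monotone operator, with resolvents $J_\beta=(I+\beta A)^{-1}$, $\beta>0$. We are concerned with the inclusion

$$0\in Ax. \tag{1}$$

Its solution set $F$ is assumed to be nonempty, and $P_F$ denotes the projection onto $F$.

The proximal point algorithm $x_{n+1}=J_{\beta_n}x_n+e_{n+1}$ of Martinet [14] and Rockafellar [16] converges weakly to a solution of (1) when $\inf\beta_n>0$ and $\sum\|e_n\|<\infty$. Güler [8] showed that the convergence need not be strong. The usual remedy is to mix a fixed vector $u$, called the anchor, into every step [11, 21]. Boikanyo and Moroşanu [4] studied the four parameter form of this device, due to Yao and Noor [22],

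$$x_{n+1}=\alpha_nu+\lambda_nx_n+\gamma_nJ_{\beta_n}x_n+e_{n+1},\qquad \alpha_n+\lambda_n+\gamma_n=1. \tag{2}$$

They had two aims: strong convergence and a wide class of acceptable errors. Under several sets of conditions on the parameters, they proved that $x_n\to P_Fu$ if the errors are summable or are $o(\alpha_n)$. They also noted that in the summable case the parameters need not be adapted to the errors. Wang and Cui [19] later reduced the conditions to $\alpha_n\to0$, $\sum\alpha_n=\infty$, $\liminf\beta_n>0$ and $\liminf\gamma_n>0$. The strongly convergent projection methods of [1, 17] and the adaptive method of [9] also use an anchor.

Is the anchor necessary? Norm convergence is known to fail for a number of methods that have none, among them alternating projections [3, 10], the Douglas–Rachford algorithm (see [5]) and FISTA [6]. These counterexamples concern particular methods, and in the absence of errors they cannot be extended to all methods. Indeed, take $\lambda_n=0$, $\beta_n=\beta$ and $e_n=0$ in (2), and eliminate $u$ between two consecutive steps. The result is

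$$x_{n+1}=(1-\alpha_n)J_\beta x_n+\frac{\alpha_n}{\alpha_{n-1}}\big(x_n-(1-\alpha_{n-1})J_\beta x_{n-1}\big), \tag{3}$$

a strongly convergent recursion in the last two iterates. This is the known link between Halpern's iteration and accelerated methods such as that of Kim [12]; see [18]. Thus neither strong convergence nor tolerance of summable errors requires an anchor by itself.

We show that the two properties together require either an anchor or a memory whose length tends to infinity. Our methods build each iterate from the last $L_n$ iterates by affine combinations and resolvents. They are deterministic, and every stored iterate is subject to an error, as in (2). There is no restriction on the signs or sizes of the coefficients, or on the way they depend on the past. Each step may use any finite number of evaluations.

In Section 3 we prove that, in infinite dimensions, no such method with $\liminf L_n<\infty$ converges strongly to a solution for all solvable smooth convex problems and all summable errors. This covers inertial and multistep recursions, Anderson acceleration of bounded depth, and limited memory quasi-Newton methods with a scalar initial matrix. In Section 4 we prove that any memory with $L_n\to\infty$ is enough. Theorem 4 gives the exact criterion for weighted error conditions with weights bounded away from zero. Memory lower bounds of a different kind, which count bits and queries in finite dimensions, can be found in [13].

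The main difficulty is that a method may probe the operator far from the current iterate, recover directions that it has forgotten, and so rebuild an anchor. We prevent this by constructing a function whose resolvents confine the method to a plane during each phase of the run. Two classical ideas enter the construction: the resisting oracle of Nemirovsky and Yudin [15], and the slow rotation through successive planes used by Genel and Lindenstrauss [7] and Hundal [10].

## 2 Preliminaries

The first four lemmas are known.

**Lemma 1** [21]. *Let $s_k\ge0$ satisfy $s_{k+1}\le(1-a_k)s_k+a_kb_k+c_k$, where $a_k\in[0,1]$, $\sum a_k=\infty$, $b_k\to0$, $c_k\ge 0$ and $\sum c_k<\infty$. Then $s_k\to0$.*

**Lemma 2** [20]. *Let $T:H\to H$ be nonexpansive and have a fixed point. Let $\alpha_k\in(0,1)$ satisfy $\alpha_k\to0$, $\sum\alpha_k=\infty$ and $\sum|\alpha_{k+1}-\alpha_k|<\infty$. Then the sequence given by $\tilde z_1=u$ and $\tilde z_{k+1}=\alpha_{k+1}u+(1-\alpha_{k+1})T\tilde z_k$ converges strongly to the fixed point of $T$ nearest to $u$.*

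**Lemma 3** (see [2, Chapter 23]). *The maps $J_\beta$ and $I-J_\beta$ are nonexpansive, and $F$ is the fixed point set of $J_\beta$. For every $x\in H$,*

$$J_1\big(t^{-1}x+(1-t^{-1})J_tx\big)=J_tx\quad(t>0),\qquad \lim_{t\to\infty}\|J_tx-P_Fx\|=0.$$

For $t\ge1$ put

$$R_t=t^{-1}I+(1-t^{-1})J_t,\qquad D_t=I+(t-1)(I-J_1).$$

By Lemma 3, $R_t$ is nonexpansive, $D_t$ is Lipschitz with constant $t$, and

$$D_tR_t=I,\qquad \lim_{t\to\infty}R_tx=P_Fx. \tag{4}$$

**Lemma 4** (see [2, Chapters 12 and 23]). *Let $\varphi:H\to(-\infty,+\infty]$ be proper, convex and lower semicontinuous, and let $A=\partial\varphi$. Then $J_\beta b$ is the unique minimizer of $\varphi+\frac1{2\beta}\|\cdot-b\|^2$. The Moreau envelope*

$$\Phi(b)=\varphi(J_1b)+\tfrac12\|b-J_1b\|^2$$

*is convex and differentiable, and has the same minimizers as $\varphi$. Moreover, $\nabla\Phi=I-J_1$ and $(I+\beta\nabla\Phi)^{-1}=R_{1+\beta}$.*

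The last lemma adapts the slow rotation of [7, 10] to a situation in which an opponent chooses the step lengths.

**Lemma 5.** *Let $f_0,f_1,\dots$ be orthonormal, let $V$ be their closed span, and let $v_0=f_0$. There is a rule which selects, from $v_0,\dots,v_{j-1}$, a number $\kappa_j>0$ and a unit vector $d_j\in V$ orthogonal to $v_{j-1}$, with the following property. However the numbers $s_j\in[\kappa_j^2,1]$ are chosen, the recursion*

$$v_j=v_{j-1}+s_j\kappa_jd_j,\qquad j\ge1,$$

*satisfies:*

*(i) $\frac1{16}\ge\kappa_1\ge\kappa_2\ge\cdots$ and $\sum\kappa_j^4<\infty$;*

*(ii) $1\le\|v_j\|\le2$, and $\langle v_j,d_i\rangle\ge0$ whenever $j\ge i$;*

*(iii) $\{v_j\}$ does not converge strongly.*

**Proof:** We group the steps into turns $k=1,2,\dots$. Turn $k$ starts from a vector $\bar v\in\operatorname{span}\{f_0,\dots,f_{k-1}\}$ and takes place in the plane spanned by $\bar v$ and $f_k$, oriented from $\bar v$ to $f_k$. During this turn we take $\kappa_j=2^{-k-3}$, and we obtain $d_j$ by rotating $v_{j-1}/\|v_{j-1}\|$ through $\pi/2$.

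The norms $\|v_j\|$ increase from $1$, and step $j$ advances the polar angle by

$$\theta_j=\arctan\big(s_j\kappa_j/\|v_{j-1}\|\big)\le\kappa_j .$$

The turn ends as soon as the sum of its angles is at least $1$. This sum therefore never exceeds $17/16<\pi/2$. Since

$$\log\frac{\|v_j\|}{\|v_{j-1}\|}=-\log\cos\theta_j\le\theta_j\tan\theta_j\le\theta_j\kappa_j,
\qquad \sum_j\theta_j\kappa_j\le\frac{17}{16}\sum_{k\ge1}2^{-k-3}<\log2,$$

we have $\|v_j\|\le2$. Consequently $\theta_j\ge\arctan(\kappa_j^3/2)\ge\kappa_j^3/4$. Hence every turn ends, and $\sum\kappa_j^4\le4\sum\theta_j\kappa_j<\infty$.

If $i\le j$ belong to the same turn, then $\langle v_j,d_i\rangle=\|v_j\|\sin(\theta_i+\dots+\theta_j)\ge0$. If $j$ belongs to a later turn $k$, then $v_j$ is a positive multiple of the initial vector of that turn plus a multiple of $f_k$, and $f_k\perp d_i$. So (ii) follows by induction on the turns. Finally, the first and last vectors of each turn are at distance at least $\sin1$, which gives (iii). ∎

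## 3 Methods with bounded memory

Fix a nondecreasing sequence of integers $0\le m_n\le n$ with $m_n\to\infty$, and put $L_n=n-m_n+1$. The iterates $x_{m_n},\dots,x_n$ form the *memory* at time $n$. The condition $m_n\to\infty$ says that no iterate is kept as an anchor.

A *method with memory $\{L_n\}$* starts from $x_0\in H$ and performs step $n$ as follows.

**(M1)** It opens a list consisting of $x_{m_n},\dots,x_n$.

**(M2)** It may select a point $b$ in the affine hull of the list and a number $\beta>0$. It receives the exact *answer* $J_\beta b$, which is added to the list. If $A=\partial\varphi$, it also receives the value $\varphi(J_\beta b)$. This may be repeated any finite number of times.

**(M3)** It selects a point $a_n$ in the affine hull of the list, and the next iterate is $x_{n+1}=a_n+e_{n+1}$.

All selections are arbitrary deterministic functions of everything received since time $0$, the iterates included. In particular, the method may observe past errors and react to them. Only the vectors that it may combine are restricted. Combinations are affine because otherwise the origin would be available as an anchor. A run in which some step never ends is regarded as not convergent.

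Given weights $w_n>0$, we consider the error condition

$$\text{(E)}\qquad e_n\to0\quad\text{and}\quad\sum_{n=1}^\infty w_n\|e_n\|<\infty,$$

and we denote the weight of the memory by

$$W_n=\sum_{i=m_n}^nw_i .$$

For $w_n\equiv1$, condition (E) is summability and $W_n=L_n$.

**Theorem 1.** *Assume that $H$ is infinite dimensional, $\inf w_n>0$ and $\liminf W_n<\infty$. Let a method with memory $\{L_n\}$, a point $x_0\in H$ and a number $\eta>0$ be given. Then there exist a proper, convex and lower semicontinuous function $\varphi$ having a minimizer, and errors with $\sum w_n\|e_n\|<\eta$, such that the run of the method for $A=\partial\varphi$ does not converge strongly to a minimizer of $\varphi$.*

**Proof:** Call $\sum w_n\|e_n\|$ the *cost* of a run. We argue by contradiction and assume that

$$\text{(H)}\qquad\text{for every such }\varphi,\text{ every run from }x_0\text{ of cost less than }\eta\text{ converges strongly to a minimizer.}$$

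There are $M>0$ and an infinite set $\mathcal N$ of indices on which $W_n\le M$. On this set $L_n\le M/\inf_i w_i$, so we may assume that $L_n=L$ is constant on $\mathcal N$. Thus

$$w_i\le M\quad\text{for}\quad m_n\le i\le m_n+L-1=n,\quad n\in\mathcal N. \tag{5}$$

Choose an orthonormal family consisting of $g$, of $f_0,f_1,\dots$, and of $p_1,q_1,p_2,q_2,\dots$. Translations preserve affine hulls, so we may assume that $x_0=f_0$. Put $H_0=g^\perp$, and write $(z,t)$ for $z+tg$, where $z\in H_0$ and $t\in\mathbb R$.

The function and the errors will be constructed while the method runs. The coordinate $t$ serves to keep all answers away from the minimizers, so that the function can still be modified afterwards.

*Step 1: Answering the method.* At each moment we hold a *trial function*

$$\psi(z,t)=\max\{\chi(z),h(t)\}.$$

Here $\chi:H_0\to[0,+\infty]$ is convex, lower semicontinuous and vanishes somewhere. The function $h:\mathbb R\to[0,\infty)$ is convex, and its zero set is a compact interval $K$ of positive length. Initially $\chi=0$ and $h=\operatorname{dist}(\cdot,[0,1])$. We obey two rules.

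**(R1)** The functions $\chi$ and $h$ are only ever increased.

**(R2)** Each answer $y$, and its value, is computed for the trial function in force. It satisfies $0<\psi(y)<\infty$, and this value is never changed later.

Let us check that any request $(b,\beta)$ can be answered under these rules without changing $\chi$. Let $y_0$ minimize $Q=\psi+\frac1{2\beta}\|\cdot-b\|^2$. Choose a compact interval $K'\subset K$ of positive length that does not contain $\langle y_0,g\rangle$. For $c>0$, let $\psi_c$ be obtained by replacing $h$ with $\max\{h,c\operatorname{dist}(\cdot,K')\}$, and let $y_c$ minimize $\psi_c+\frac1{2\beta}\|\cdot-b\|^2$. Strong convexity of $Q$ and the minimality of $y_c$ give

$$\frac1{2\beta}\|y_c-y_0\|^2\le Q(y_c)-Q(y_0)\le\psi_c(y_0)-\psi(y_0)\le c\operatorname{dist}(\langle y_0,g\rangle,K').$$

For small $c$ we therefore have $\langle y_c,g\rangle\notin K'$, and hence $0<\psi_c(y_c)<\infty$. There are finitely many earlier answers, and $\psi$ is positive at each of them, so $\psi_c=\psi$ at these points if $c$ is small. We fix such a $c$, adopt $\psi_c$ as the trial function, and answer $y_c$. All requests are answered in this way.

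Suppose that a construction obeying (R1) and (R2) goes on forever, and that all the functions $\chi$ used in it have a common zero. Let $\varphi$ be the supremum of its trial functions. It is convex, lower semicontinuous and nonnegative. The intervals $K$ are compact and nested, so $\varphi$ vanishes somewhere.

If $y$ answered the request $(b,\beta)$ when $\psi$ was in force, then $\varphi\ge\psi$ and $\varphi(y)=\psi(y)$. Hence $y$ also minimizes $\varphi+\frac1{2\beta}\|\cdot-b\|^2$. As the method is deterministic, the construction is exactly its run for $\varphi$ with the errors that were chosen. If the cost is less than $\eta$, then (H) shows that

$$\text{every step ends, and the iterates converge strongly to a point where }\varphi=0. \tag{6}$$

*Step 2: Erasing the memory.* Say that $\chi$ *fits* a line $\ell\subset H_0$ if

$$\chi(P_\ell z)\le\chi(z)\quad\text{for all }z\in H_0,$$

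where $P_\ell$ is the orthogonal projection onto $\ell$. Put $\Pi=\ell\times\mathbb R$. If $\chi$ fits $\ell$, then projection onto $\Pi$ increases neither the trial function nor the distance to a point $b\in\Pi$. By the uniqueness in Lemma 4, each request with $b\in\Pi$ has its answer in $\Pi$, whatever $h$ may be. Since $\{m_n\}$ is nondecreasing, a method whose memory lies in $\Pi$ remains in $\Pi$ as long as $\chi$ is unchanged and the errors are parallel to $\Pi$.

**Claim.** *Suppose that at time $N$ the function $\chi$ fits $\ell$ and the memory lies in $\Pi$. Let $\varepsilon>0$, and suppose that the cost so far is less than $\eta-\varepsilon$. Then the run can be continued, with $\chi$ unchanged and at additional cost at most $\varepsilon$, to a later time at which all iterates in memory equal one point of*

$$Z=\{(z,t)\in\Pi:\chi(z)=0\}.$$

We prove the following statement by induction on $l=1,\dots,L$, simultaneously for all situations as in the Claim. The run can be continued inside $\Pi$, with $\chi$ unchanged and at additional cost at most $\varepsilon$, up to a time $m_n+l-1$ such that $n\in\mathcal N$, $m_n>N$ and

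$$x_{m_n}=\dots=x_{m_n+l-1}\in Z. \tag{7}$$

The case $l=L$ is the Claim.

For $l=1$, consider the endless continuation without further errors. By (6) it converges to some $\bar x\in Z$. Choose $n\in\mathcal N$ with $m_n>N$ and $\|x_{m_n}-\bar x\|\le\varepsilon/M$. Cut the continuation at time $m_n$, discarding all later requests and changes of $h$, and use the error $e_{m_n}$ to replace $x_{m_n}$ by $\bar x$. By (5) this costs at most $\varepsilon$.

Now assume the statement for some $l<L$. Apply it repeatedly, allowing the cost $2^{-r-1}\varepsilon$ for the $r$-th application, $r=1,2,\dots$. After each application, let the method make one step without error. This gives an endless continuation of additional cost at most $\varepsilon/2$, which converges by (6).

Let $i_r$ be the time at which the $r$-th application ends. Then $\|x_{i_r+1}-x_{i_r}\|\to0$. Choose $r$ for which this distance is at most $\varepsilon/(2M)$. Cut the continuation at time $i_r+1$, and use the error $e_{i_r+1}$ to replace $x_{i_r+1}$ by $x_{i_r}$. We have $i_r+1=m_n+l\le n$ for some $n\in\mathcal N$, so by (5) this costs at most $\varepsilon/2$. Now (7) holds with $l+1$ in place of $l$, and the Claim is proved.

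*Step 3: Moving from line to line.* We construct the run in rounds $j=1,2,\dots$. Each round uses the Claim twice, with $\varepsilon=2^{-j-2}\eta$ each time, so the total cost never exceeds $\eta/2$.

At the beginning of round $j$, all iterates in memory equal one point, whose component in $H_0$ is

$$z_{j-1}=v_{j-1}+\sum_{i<j}(\xi_ip_i+\zeta_iq_i). \tag{8}$$

Here $v_0,\dots,v_{j-1}$ follow the recursion of Lemma 5, and

$$3\kappa_i^2\le\xi_i\le\tfrac34,\qquad 6\kappa_i^2\le\xi_i+\zeta_i\le\tfrac12\qquad(i<j). \tag{9}$$

For $j=1$ this holds with $z_0=v_0=f_0$.

Take $\kappa_j$ and $d_j$ from Lemma 5, and define two linear functionals on $H_0$ by

$$\rho_j(z)=\frac{\langle z,p_j+\kappa_jd_j\rangle}{1+\kappa_j^2},\qquad \sigma_j(z)=\langle z,p_j+q_j\rangle .$$

Let $\omega_j(s)=\max\{0,\kappa_j^2-s\}$ for $|s|\le1$, and $\omega_j(s)=+\infty$ otherwise. This function is convex and lower semicontinuous, with zero set $[\kappa_j^2,1]$. Put

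$$\chi_j(z)=\max\{\omega_j(\rho_j(z)),\,\omega_j(\sigma_j(z))\},\qquad
\chi_j'(z)=\operatorname{dist}\big(\sigma_j(z),[6\kappa_j^2,\tfrac12]\big).$$

In the first half of the round we replace $\chi$ by $\max\{\chi,c_j\chi_j\}$. In the second half we replace the resulting $\chi$ by $\max\{\chi,c_j'\chi_j'\}$. The constants $c_j,c_j'>0$ are chosen below, and $\chi$ is changed in no other way. All the functions $\chi_i,\chi_i'$ with $i\le j$ vanish at $\sum_{i\le j}6\kappa_i^2p_i$, so $\chi$ continues to have a zero.

We shall see that the $H_0$-components of all answers in round $j$ lie in the set

$$S_j=\{z_{j-1}+s(p_j+\kappa_jd_j)+r(p_j+q_j):\ |s|\le1,\ r\in\mathbb R\}.$$

The essential point is that the terms from earlier rounds vanish there:

$$\chi_i=\chi_i'=0\ \text{ on }S_j\qquad(i<j). \tag{10}$$

Indeed, let $z\in S_j$ and $i<j$. By (8) and (9), $\sigma_i(z)=\xi_i+\zeta_i\in[6\kappa_i^2,\frac12]$. Moreover,

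$$(1+\kappa_i^2)\rho_i(z)=\xi_i+\kappa_i\langle v_{j-1},d_i\rangle+s\kappa_i\kappa_j\langle d_j,d_i\rangle .$$

By (9) and Lemma 5, the right-hand side is at least $3\kappa_i^2-\kappa_i^2=2\kappa_i^2$ and at most $\frac34+\frac18+\frac1{256}<1$. Hence $\rho_i(z)\in[\kappa_i^2,1]$, and (10) follows.

*First half of round $j$.* The $H_0$-component $z$ of an earlier answer belongs to some $S_i$ with $i<j$. It is therefore orthogonal to $p_j$ and $q_j$, and its projection onto $V$ has norm at most $3$. Thus $\sigma_j(z)=0$ and $|\rho_j(z)|\le3/16$, so that $\chi_j(z)<\infty$. The finitely many earlier answers have positive values, so a sufficiently small $c_j$ respects (R2).

Consider the line

$$\ell_j=\{z_{j-1}+s(p_j+\kappa_jd_j):s\in\mathbb R\}.$$

Since $d_j\perp v_{j-1}$, we have $\rho_j=\sigma_j=s$ on this line. The projection $P$ onto $\ell_j$ preserves $\rho_j$, and so

$$\chi_j(Pz)=\omega_j(\rho_j(z))\le\chi_j(z).$$

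If $\chi(z)<\infty$, then $|\rho_j(z)|\le1$ and hence $Pz\in S_j$. By (10), $\chi$ fits $\ell_j$. The same observation shows that the answers in this half have their $H_0$-components in $S_j$.

The memory lies in $\ell_j\times\mathbb R$, so the Claim applies. It brings the whole memory to one point, whose $H_0$-component is a zero of $\chi_j$ on $\ell_j$. This component is

$$z_j'=z_{j-1}+s_j(p_j+\kappa_jd_j)\quad\text{with}\quad s_j\in[\kappa_j^2,1].$$

*Second half of round $j$.* Since $\chi_j'$ is finite everywhere, a sufficiently small $c_j'$ respects (R2). Consider the line

$$\ell_j'=\{z_j'+r(p_j+q_j):r\in\mathbb R\}\subset S_j .$$

On this line $\sigma_j=s_j+2r$ and $\rho_j=s_j+r/(1+\kappa_j^2)$, so $\rho_j$ lies between $s_j$ and $\sigma_j$. As $\omega_j$ is convex and nonnegative and $\omega_j(s_j)=0$, we have $\omega_j\circ\rho_j\le\omega_j\circ\sigma_j$ on $\ell_j'$. The projection $P'$ onto $\ell_j'$ preserves $\sigma_j$. Therefore

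$$\chi_j(P'z)=\omega_j(\sigma_j(z))\le\chi_j(z),\qquad \chi_j'(P'z)=\chi_j'(z).$$

Together with (10), this shows that $\chi$ fits $\ell_j'$. The Claim brings the whole memory to one point, with $H_0$-component

$$z_j=z_j'+r_j(p_j+q_j),\qquad \sigma_j(z_j)=s_j+2r_j\in[6\kappa_j^2,\tfrac12].$$

This point has the form (8), with $v_j=v_{j-1}+s_j\kappa_jd_j$, $\xi_j=s_j+r_j$ and $\zeta_j=r_j$. Since

$$\xi_j+\zeta_j=\sigma_j(z_j),\qquad \xi_j=\tfrac12\big(s_j+\sigma_j(z_j)\big),$$

the inequalities (9) hold for $i=j$. The round is complete.

*Step 4: Conclusion.* The rounds together form an endless construction that obeys (R1) and (R2) and has cost at most $\eta/2$. By Lemma 5(i), the series $z^*=\sum_{j\ge1}6\kappa_j^2p_j$ converges. All the functions $\chi_j$ and $\chi_j'$ vanish at $z^*$, so by (6) the iterates converge strongly.

However, the projection onto $V$ of the last iterate of round $j$ is $v_j$, and $\{v_j\}$ does not converge strongly by Lemma 5(iii). This contradiction proves the theorem. ∎

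**Remark 1:** Suppose that a method carries $r$ vectors from step to step, all initially equal to $x_0$. Suppose that it renews each of them from the previous $r$ vectors as in (M2) and (M3), with an error. Writing these vectors in a single sequence gives a method with $L_n\le2r$. By Theorem 1, in infinite dimensions they cannot converge strongly to a common solution for all problems and all summable errors. If one of them always converges strongly to a solution, another must sometimes fail to approach that solution. In (2) this other vector is $u$.

### 3.1 The case when A is a Lipschitz gradient

Let $\mathcal C$ be the class of differentiable convex functions on $H$ that have a minimizer and a $1$-Lipschitz gradient. For $\Phi\in\mathcal C$ we enlarge (M2): for any $b$ in the affine hull of its list, the method may also learn $\Phi(b)$ and add $b-\nabla\Phi(b)$ to the list.

**Corollary 1.** *Under the assumptions of Theorem 1, its conclusion holds with a function from $\mathcal C$, even for methods in this enlarged sense.*

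**Proof:** Given such a method, define a method for a general $\varphi$ by running the given one on the Moreau envelope $\Phi$ of $\varphi$. By Lemma 4, every request about $\Phi$ can be answered by requests (M2) about $\varphi$, and the resulting points lie in the affine hull of the list. Apply Theorem 1 to this new method. The envelope of the function so obtained belongs to $\mathcal C$ and has the same minimizers. ∎

For stable recursions the errors can be removed from the conclusion. Consider

$$x_{n+1}=T_n(x_{n-L+1},\dots,x_n), \tag{11}$$

where $L$ is fixed and each $T_n$ is a prescribed finite composition of affine combinations, resolvents of $\nabla\Phi$ and gradient steps. Call (11) *stable* if for every $\Phi\in\mathcal C$ there is a constant $C$ with the following property. For every $k\ge0$, any two sequences that solve (11) for $n\ge k$ satisfy

$$\|x_n-x_n'\|\le C\max_{k-L<i\le k}\|x_i-x_i'\|\qquad(n\ge k).$$

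**Corollary 2.** *Let $H$ be infinite dimensional and let (11) be stable. Then there exist $\Phi\in\mathcal C$, an index $k$, and an exact solution of (11) for $n\ge k$ that does not converge strongly to a minimizer of $\Phi$.*

**Proof:** Put $x_i=x_0$ for $i<0$, and apply Corollary 1 with $w_n\equiv1$. We obtain $\Phi\in\mathcal C$ and a run $\{x_n\}$ with summable errors that does not converge strongly to a minimizer.

Let $\{x_n^k\}$ be the run in which the errors after $e_k$ are replaced by zero. It solves (11) for $n\ge k$. Stability gives $\sup_n\|x_n^k-x_n^{k-1}\|\le C\|e_k\|$, and therefore

$$\sup_n\|x_n-x_n^k\|\le C\sum_{i>k}\|e_i\|\longrightarrow0\qquad(k\to\infty).$$

If each sequence $\{x_n^k\}_n$ converged strongly to a point of the closed set of minimizers, then so would $\{x_n\}$. ∎

In particular, the strong convergence of (3) cannot be reproduced for all starting data by a stable recursion of the form (11).

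## 4 Strongly convergent methods without an anchor

In this section $H$ is any real Hilbert space. Both constructions store an anchor in small displacements of the recent iterates, and protect it against errors by averaging. The first treats summable errors with a single resolvent.

**Theorem 2.** *Assume that $L_n\to\infty$, and fix $\beta>0$. There is a method with memory $\{L_n\}$ that converges strongly to a point of $F$ for every maximal monotone $A$ with $F\ne\emptyset$, every $x_0$, and all errors with $\sum\|e_n\|<\infty$. Its coefficients depend only on $\{L_n\}$, and it uses at most one evaluation of $J_\beta$ per step.*

**Proof:** Choose $n_1$ such that $L_n\ge4$ for $n\ge n_1$, and define recursively

$$N_k=\min\Big\{k,\ \Big\lfloor\tfrac14\inf_{n\ge n_k}L_n\Big\rfloor\Big\},\qquad n_{k+1}=n_k+2N_k,\qquad \alpha_k=\frac1{N_k+1}.$$

Then $\{N_k\}$ is nondecreasing, $1\le N_k\le k$ and $N_k\to\infty$. Hence $\{\alpha_k\}$ satisfies the assumptions of Lemma 2.

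Let $B_k=\{n_k+1,\dots,n_{k+1}\}$. If $n+1\in B_{k+1}$, then $L_n\ge4N_{k+1}\ge n-n_k$. Thus all iterates indexed by $B_k$ are in memory at time $n$.

Until the end of $B_1$, take $a_n=x_n$. Denote by $y_k$ and $z_k$ the arithmetic means of the iterates over the first and second halves of $B_k$, and put

$$u_k=y_k+\frac{z_k-y_k}{\alpha_k}.$$

For $i\in B_{k+1}$ let

$$x_i=\begin{cases}J_\beta z_k+e_i&\text{in the first half of }B_{k+1},\\[2pt]
\alpha_{k+1}u_k+(1-\alpha_{k+1})J_\beta z_k+e_i&\text{in the second half of }B_{k+1}.\end{cases} \tag{12}$$

This defines a method of the required kind.

Let $e_k'$ and $e_k''$ be the means of the errors over the two halves of $B_{k+1}$. Averaging (12), we find

$$y_{k+1}=J_\beta z_k+e_k',\qquad z_{k+1}=\alpha_{k+1}u_k+(1-\alpha_{k+1})J_\beta z_k+e_k''. \tag{13}$$

It follows that

$$\|u_{k+1}-u_k\|=\frac{\|e_k''-(1-\alpha_{k+1})e_k'\|}{\alpha_{k+1}}\le2\sum_{i\in B_{k+1}}\|e_i\| .$$

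Hence $\{u_k\}$ converges strongly to some $u$. The second relation in (13) is now algorithm (2) with anchor $u$. Its error is a summable term plus a term $o(\alpha_{k+1})$, a combination already suggested in [4, Section 5].

Let $\{\tilde z_k\}$ be the sequence of Lemma 2 for this $u$ and $T=J_\beta$. Then

$$\|z_{k+1}-\tilde z_{k+1}\|\le(1-\alpha_{k+1})\|z_k-\tilde z_k\|+\alpha_{k+1}\|u_k-u\|+\|e_k''\| .$$

By Lemmas 1 and 2, $z_k\to P_Fu$. Finally, (12) gives $x_i\to P_Fu$. ∎

For general weights the memory may consist of a single iterate. In that case the identity $D_tR_t=I$ allows one vector to approximate a solution and to store the anchor at the same time.

**Theorem 3.** *Let $w_n>0$ and assume that $W_n\to\infty$. There is a method with memory $\{L_n\}$ that converges strongly to a point of $F$ for every maximal monotone $A$ with $F\neq\emptyset$, every $x_0$, and all errors satisfying (E). Its coefficients and resolvent parameters depend only on $\{L_n\}$ and $\{w_n\}$.*

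**Proof:** Put

$$t_n=\max\Big\{1,\ \tfrac13\inf_{l\ge n}W_l\Big\},\qquad \pi_n=\frac{w_n}{t_n},$$

and write $\pi(G)=\sum_{i\in G}\pi_i$. The sequence $\{t_n\}$ is nondecreasing and tends to infinity. There is $n_0$ such that

$$\pi(\{m_n,\dots,n\})\ge W_n/t_n\ge3\qquad(n\ge n_0). \tag{14}$$

Since $m_n\to\infty$, this implies $\sum\pi_n=\infty$.

Divide the indices $n\ge n_0$ into consecutive blocks $B_1,B_2,\dots$, ending each block as soon as $\pi(B_k)\ge1$. If the last index $i$ of $B_k$ has $\pi_i\ge1$, put $G_k=\{i\}$. Otherwise put $G_k=B_k$, in which case $\pi(G_k)<2$. In both cases $\pi(G_k)\ge1$.

Let $n+1\in B_{k+1}$. The indices of $B_{k+1}$ that precede $n+1$ have total $\pi$-weight less than $1$. Thus the indices $i$ with $\min G_k<i\le n$ have total $\pi$-weight less than $3$. By (14), $m_n\le\min G_k$, so all iterates indexed by $G_k$ are in memory at time $n$.

We may therefore take $a_n=x_n$ until the end of $B_1$, and then define

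$$u_k=\frac1{\pi(G_k)}\sum_{i\in G_k}\pi_iD_{t_i}x_i,\qquad x_i=R_{t_i}u_k+e_i\quad(i\in B_{k+1}).$$

By (4) and the Lipschitz property of $D_t$, we have $\|D_{t_i}x_i-u_k\|\le t_i\|e_i\|$ for $i\in B_{k+1}$. Consequently,

$$\|u_{k+1}-u_k\|\le\sum_{i\in G_{k+1}}w_i\|e_i\| ,$$

and $\{u_k\}$ converges strongly to some $u$ by (E). For $i\in B_{k+1}$,

$$\|x_i-P_Fu\|\le\|u_k-u\|+\|R_{t_i}u-P_Fu\|+\|e_i\| .$$

The right-hand side tends to zero by (4) and (E). ∎

Theorems 1 and 3 together give the criterion announced in the introduction.

**Theorem 4.** *Let $H$ be infinite dimensional and let $\inf w_n>0$. The following are equivalent.*

*(a) Some method with memory $\{L_n\}$ converges strongly to a point of $F$ for every maximal monotone $A$ with $F\ne\emptyset$, every $x_0$, and all errors with $\sum w_n\|e_n\|<\infty$.*

*(b) $W_n\to\infty$.*

*In particular, for summable errors such a method exists if and only if $L_n\to\infty$.*

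**Remark 2:** When $L_n\equiv1$ and $w_n\to\infty$, the method of Theorem 3 eventually reads

$$x_{n+1}=R_{t_{n+1}}D_{t_n}x_n+e_{n+1}.$$

If a summable bound $\|e_n\|\le\delta_n$ is known in advance, one can choose $w_n\to\infty$ with $\sum w_n\delta_n<\infty$, and a memory of one iterate is then enough. Bounded memory therefore fails only when a single method must handle all summable errors. Algorithm (2) does handle them all.

**Remark 3:** Theorem 3 does not require $\inf w_n>0$, so it also covers errors that are not summable. Suppose that $L_n\ge n^\theta$ for large $n$, where $\frac12<\theta<1$. The weights $w_n=(n+1)^{-\theta'}$ with $\frac12<\theta'<\theta$ then admit all square summable errors, by the Cauchy–Schwarz inequality. If $m_n=\lfloor n/2\rfloor$, the weights $w_n=\sqrt{\log(n+2)}/(n+1)$ admit all errors of order $1/\log^2n$.

## 5 Concluding remarks

Strong convergence and tolerance of summable errors can each be obtained from a fixed number of recent iterates. Within the class (M1)–(M3), in infinite dimensions, they can be obtained together exactly when the length of the memory tends to infinity, however slowly. The dimension matters, since in finite dimensions the classical algorithm has both properties with $L_n\equiv1$.

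The lower bound relies on the error model of (2), in which every stored iterate may be perturbed. If only the resolvents were inexact and affine combinations were stored exactly, an anchor $u$ could be recovered without loss from a pair $y$, $\alpha u+(1-\alpha)y$. The model also excludes auxiliary maps unrelated to $A$, since a constant map is already an anchor.

Two questions are not settled here. We do not know whether the condition $W_n\to\infty$ remains necessary when $\inf w_n=0$, because the erasure argument needs memories of bounded length at infinitely many times. We also do not know whether Theorem 1 extends to randomized methods, because our function depends on the choices that the method makes.
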